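# Learning from Few Positive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far negative examples can replace positive examples in distribution-free learning with noise-free examples and unrestricted hypotheses. For every concept class, and every ratio $k$ of negative to positive examples above an absolute constant, a combinatorial dimension gives the number of positive examples needed for a fixed small error, up to a constant factor. For error $\epsilon$ the upper bound grows as $\frac1\epsilon\log\frac1\epsilon$, and the logarithm, which is unnecessary for balanced samples, cannot be removed. When negative examples are unlimited, a class of rank $\rho\ge2$ requires $\Theta(\rho/\epsilon)$ positive examples for small $\epsilon$, where the rank is a version of the dp-rank of model theory. For monomials over $n$ variables, small $\epsilon$ and $2\le k\le 2^{n/10}$, the number is $\Theta(n/(\epsilon\log k))$, and we give a polynomial-time algorithm that uses $O(n\log\log n/(\epsilon\log n))$ positive examples. Finally, we show that the number of positive examples needed for constant error in polynomial time is polynomially related to the group size needed for group learning from negative examples alone.

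**Key words:** Machine Learning, Sample Complexity, Class Imbalance.

## 1 Introduction

We ask how many positive examples a learning algorithm needs when negative examples are plentiful. This is the usual situation when the concept is a rare event, such as a disease or a fault, and the hypothesis must still recognize most of its occurrences. Our aim is to answer the question for every concept class, as the Vapnik-Chervonenkis (VC) dimension does for the total number of examples.

We use the distribution-free model of [V84] in the two-oracle form adopted by Kearns, Li and Valiant [KLV94]. Those authors count positive and negative examples separately, and show that the two counts can behave very differently. Monomials are learnable from positive examples alone, but require exponentially many examples if all are negative.

The extreme cases are now well understood. If only the total matters, it is proportional to the VC dimension divided by $\epsilon$ [BEHW89, EHKV89, H16]. If only one kind of example is available, learnability is governed by the closure of the class under intersection or union [N87, G89]; see [BMMZ26] for recent work. Between the extremes, there are tradeoffs between the two kinds of mistake in on-line learning [HLL00]. There are also bounds involving two sample sizes for Neyman-Pearson classification [KK24] and for learning from positive and unlabeled examples [MB25]. To our knowledge, no earlier result determines which pairs of sample sizes suffice for an arbitrary class.

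Our results are of three kinds: a general characterization, bounds and an algorithm for Boolean formulae, and an equivalence between two models of efficient learning. Section 3 develops the tools.

In Section 4 we give the characterization. Let $\dim_k$ be the largest $d$ such that, on some set of at least $kd$ points, the class cuts out at least a $2^{-d}$ fraction of the $d$-element subsets. Suppose there are $k$ negative examples for each positive one, with $k$ and $1/\epsilon$ above an absolute constant. Then the number of positive examples needed lies between
$$\Omega\Big(\frac{\dim_k-1}{\epsilon}\Big)\qquad\text{and}\qquad O\Big(\frac{\dim_k+1}{\epsilon}\log\frac1\epsilon\Big).$$
For fixed small $\epsilon$ this determines all sufficient pairs of nonzero sample sizes up to constant factors. Hanneke [H16] removed the corresponding logarithm for balanced samples, and we prove that it returns for unbalanced ones. When the number of negative examples may be any finite quantity, the logarithm disappears again, and a simpler parameter, the rank, takes the place of the VC dimension. These results place no bound on running time.

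In Section 5 we find the tradeoff for monomials and $q$-term DNF up to constant factors, for ratios $k\le 2^{n/10}$ and $q\le 2^{n/2}$. We then learn monomials in polynomial time with $o(n/\epsilon)$ positive examples. For fixed small $\epsilon$ the number used is within a factor $O(\log\log n)$ of the best possible. No algorithm whose hypotheses are monomials can make any such saving.

In Section 6 we connect two subjects that are treated separately in [KLV94], learning from negative examples and group learning. In polynomial time, a learner that uses $a$ positive examples yields a negative-only learner for groups of size $a+2$. Conversely, a negative-only learner for groups of size $g$ yields an ordinary learner that uses $O(g^3)$ positive examples for constant error. The same method shows that, if consistency with the class is decidable in polynomial time and polynomially many negative examples are allowed, then demanding efficiency increases the number of positive examples at most quadratically.

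## 2 Definitions and Notation

### 2.1 Learning with two sample sizes

**Concepts and examples.** The domain $X$ is countable and carries a fixed linear order. A concept class $C$ is a nonempty family of subsets of $X$. For a target $c\in C$, the oracles POS and NEG return independent draws from arbitrary unknown distributions $D^+$ on $c$ and $D^-$ on $X-c$. A hypothesis $h$ may be any subset of $X$. Its errors are $e^+(h)=D^+(X-h)$ and $e^-(h)=D^-(h)$, and it is *$\epsilon$-good* if both are less than $\epsilon$. We always take $\epsilon\le\frac12$.

**Sufficient pairs.** The pair $(a,b)$ *suffices for error $\epsilon$* if some randomized algorithm, making $a$ calls to POS and $b$ calls to NEG, outputs an $\epsilon$-good hypothesis with probability at least $\frac34$, for every target and all target distributions. By Markov's inequality it is enough that both expected errors be at most $\epsilon/8$. The confidence can be raised to $1-\delta$ by making $O(\log\frac1\delta)$ runs with error $\epsilon/4$ and testing the results on fresh examples [HKLW91].

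**Sample complexity at a given ratio.** For an integer $k\ge1$, let $s_k(\epsilon)$ be the least $a\ge1$ such that $(a,ka)$ suffices. Let $s_\infty(\epsilon)$ be the least $a\ge0$ such that $(a,b)$ suffices for some finite $b$.

The numbers $s_k$ describe all pairs with $1\le a\le b$. Indeed, put $k=\lceil b/a\rceil$. If $(a,b)$ suffices then $s_k\le a$, and if $s_k\le a$ then $(a,2b)$ suffices. Pairs with $a>b$ are handled by complementing the concepts. Also $s_{k'}\le s_k\le k's_{k'}$ for $k\le k'$, so only a constant factor is lost by assuming that $k$ exceeds a constant.

**Polynomial time.** When we discuss running time, the domain is $\{0,1\}^n$ and time is measured in terms of $n$ and $1/\epsilon$. Hypotheses must be polynomially evaluatable. Sample and group sizes are efficiently computable and polynomially bounded. All computations are clocked, so they halt with some output even on examples that fit no concept.

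**A leave-one-out bound.** We use the following standard fact, and its analogue for negative examples.

**Fact LOO.** *Consider a deterministic algorithm that accepts any number of positive examples, ignores their order, and outputs a hypothesis containing all of them. Suppose that every sample has at most $\kappa$ positive examples whose individual deletion changes the output. Then with $a$ positive examples, $\mathbf E(e^+)\le\kappa/(a+1)$.*

To see this, regard the test point as a random member of a sample of size $a+1$. It can be misclassified only if its deletion changes the output.

### 2.2 Two combinatorial parameters

**Traces.** The *trace* of a concept $c$ on a sequence $(u_1,\dots,u_N)$ is the set of indices $\{i:u_i\in c\}$. The *$d$-density* of the sequence is the fraction of the $\binom Nd$ index sets of size $d$ that are traces of concepts in $C$. A finite set of points is regarded as a sequence without repetitions.

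**Dimension.** We define $\dim_k(C)$ to be the supremum of those $d\ge0$ for which some finite set of at least $kd$ points has $d$-density at least $2^{-d}$.

**Rank.** An *$r\times K$ array* for $C$ consists of $rK$ distinct points, in $r$ rows of length $K$, such that every choice of one point from each row is the intersection of the array with some concept. The *rank* $\rho(C)$ is the supremum of those $r\ge0$ for which $r\times K$ arrays exist for every $K$.

These arrays are finite versions, for a single formula, of the patterns that define dp-rank in model theory [Sh14, KOU13]. A related configuration, the claw number, is used for lower bounds in [MB25]. The first column of an $r\times2$ array is shattered, so the rank is at most the VC dimension. It can be much smaller: every class on a finite domain has rank $0$.

## 3 Tools for Learning from Unbalanced Samples

In this section we show that a shortage of small traces yields a learning algorithm, and that an abundance of them yields a lower bound. We then show how to reduce the error without changing the ratio of the two sample sizes.

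### 3.1 Learning when there are few small traces

The algorithm is an asymmetric form of the one-inclusion strategy of [HLW94]. Orienting such a graph by removing vertices of low degree is also standard; see for instance [DS14]. The new step turns a failure of this procedure into a large family of traces of size exactly $d$, whatever the number of positive examples.

**Lemma 1** *Let $d,\ell,b$ be positive integers. Suppose that no set $U$ with $\ell\le|U|\le b$ has $\ell^d/d!$ or more traces of size $d$. Then for every $a\ge0$ there is an algorithm using $a$ positive and $b$ negative examples such that*
$$\mathbf E(e^+)\le\frac{d-1}{a+1},\qquad \mathbf E(e^-)\le\frac{\ell+d-1}{b+1}.$$

**Proof:** Let $w$ be a sorted sequence of $a+b+1$ points, possibly with repetitions. Form a bipartite graph whose *upper* vertices are the traces on $w$ of size $a+1$ and whose *lower* vertices are those of size $a$. Two vertices are adjacent if one contains the other. Repeatedly remove an upper vertex of degree less than $d$, or a lower vertex of degree less than $\ell+d$, and direct its remaining edges away from it.

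We claim that every vertex is removed. If not, the remaining graph has an upper vertex $f$. We walk in this graph from $f_0=f$ through upper vertices $f_1,\dots,f_d$, where $f_j$ has exactly $j$ indices outside $f$.

Let $j<d$. Since $f_j$ has at least $d$ neighbors, one of them is obtained by deleting an index that belongs to $f$. Fix such a neighbor. It lacks $j+1\le d$ indices of $f$, and it has at least $\ell+d$ neighbors. At least $\ell$ of these are therefore obtained by adding an index outside $f$, and any of them may serve as $f_{j+1}$.

This gives at least $\ell^d$ different sequences of added indices, and so at least $\ell^d/d!$ different sets $f_d-f$. Let $U$ consist of the points at all indices that are added in some walk. Each such point occurs only once in $w$, because two traces differ at its index and nowhere else. Hence $\ell\le|U|\le b$, and each set $f_d-f$ is a trace of size $d$ on $U$. This contradicts the hypothesis and proves the claim. Fix one resulting orientation for each $w$.

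The hypothesis classifies a point $x$ as follows. If $x$ occurs in the sample, it receives the observed label. Otherwise let $w$ list the sample together with $x$. The two possible labels of $x$ determine index sets of sizes $a$ and $a+1$. If only one is a trace, we use its label. If both are, we use the label given by the head of the edge between them.

Let $x$ be drawn from $D^+$, and condition on the multisets of $a+1$ positive and $b$ negative points. These determine $w$ and the trace $f$ of the target, and $x$ is a uniformly random member of the positive multiset. Each choice of $x$ that causes a mistake corresponds to a different edge leaving $f$, and there are at most $d-1$ such edges. This proves the first bound. For $x$ drawn from $D^-$ the target is a lower vertex, and the same argument proves the second. □

### 3.2 A lower bound from many small traces

**Lemma 2** *Let $0<\gamma\le1$ and $m\ge2$. Suppose that some sequence of $N\ge100m/\gamma^4$ points has $m$-density at least $\gamma^m$. If*
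$$\epsilon\le\frac{\gamma^4}{100},\qquad a\le\frac{m-1}{160\,\epsilon},\qquad b\le\frac{\gamma^4N}{4000\,\epsilon},$$
*then $(a,b)$ does not suffice for error $\epsilon$.*

**Proof:** Put $d=m-1$. By averaging, there are distinct indices $i^+,i^-$ such that a uniformly random $m$-set $Y$ containing $i^+$ but not $i^-$ is a trace with probability at least $\gamma^m\ge\gamma^{2d}$. Call the other indices *ordinary*.

For every such $Y$, whether or not it is a trace, we define two distributions on indices. As in [EHKV89], the difficult part receives little weight. The positive distribution spreads weight $4\epsilon$ evenly over the $d$ ordinary indices of $Y$ and puts the rest on $i^+$. The negative distribution spreads weight $100\epsilon/\gamma^4$ evenly over the ordinary indices outside $Y$ and puts the rest on $i^-$.

Fix an algorithm. Choose $Y$ at random as above, draw indices from the two distributions, and give the corresponding points to the algorithm. Regard its hypothesis as a set $h$ of indices. Say that it *succeeds* if both errors, measured on indices, are less than $\epsilon$. In that case $h$ misses fewer than $d/4$ ordinary indices of $Y$, and it contains at most $d+\gamma^4N/100\le\gamma^4N/50$ ordinary indices in all.

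Let $E$ be the event that at most $d/4$ of the positive draws and at most $N/4$ of the negative draws are ordinary. The expected numbers are at most $d/40$ and $N/40$. Thus $\Pr(E)\ge\frac45$ for every fixed $Y$.

Now condition on the coins of the algorithm and on the indices drawn, and suppose that $E$ holds. Then $h$ is fixed and at least $N/2$ ordinary indices are unseen. All sets $Y$ compatible with the draws are equally likely, so the unseen ordinary part of $Y$ is a uniformly random subset of these indices, of a known size between $3d/4$ and $d$. Success requires that $h$ contain at most a $\gamma^4/25$ fraction of the unseen ordinary indices, and yet contain more than $d/2$ members of this random subset. A union bound gives
$$\Pr(\text{success and }E)\le2^d(\gamma^4/25)^{d/2}=(2\gamma^2/5)^d.$$

Finally, condition on $Y$ being a trace. This multiplies the bound by at most $\gamma^{-2d}$, and makes the experiment a legitimate learning problem for $C$. The probability of success is then at most $(\frac25)^d+\frac15<\frac34$. □

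**Corollary 3** *Suppose that $C$ has an $r\times K$ array with $r\ge2$ and $K\ge8100$, and let $\epsilon\le1/8100$. If $a\le(r-1)/(160\epsilon)$ and $b\le rK/(324000\epsilon)$, then $(a,b)$ does not suffice for error $\epsilon$.*

**Proof:** The $r$-density of the array is at least $K^r/\binom{rK}{r}\ge r!/r^r\ge3^{-r}$. Apply Lemma 2 with $\gamma=\frac13$. □

### 3.3 Reducing the error

The usual analysis of boosting on a fixed sample charges the complexity of the whole hypothesis to both kinds of example, and would destroy the imbalance. We therefore use fresh examples in each round, in the spirit of boosting by filtering [F95] and smooth boosting [S03].

**Lemma 4** *Suppose that an algorithm $W$ uses $a$ positive and $b$ negative examples, and that both of its expected errors are at most $\frac38$ for every target and all target distributions. Then $(Ra,Rb)$ suffices for error $\epsilon$, where $R=O(\frac1\epsilon\log\frac1\epsilon)$.*

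**Proof:** Let $M=\lceil3/\epsilon\rceil$ and $T=\lceil2000\ln M\rceil$. We run $W$ a total of $T$ times and output the majority vote of its hypotheses $h_1,\dots,h_T$. Let $z_t(x)$ be the number of $h_1,\dots,h_t$ that misclassify $x$. To supply a positive example in run $t+1$, draw a batch $x_1,\dots,x_M$ from POS and choose $x_i$ with probability proportional to $(5/4)^{z_t(x_i)}$. Negative examples are supplied in the same way. Thus $R=MT$.

We analyze the positive side; the negative side is identical. Given the earlier runs, the examples supplied in run $t$ are independent draws from one distribution on the target. Let $\eta_t$ be the error of $h_t$ on that distribution. Its conditional expectation is at most $\frac38$. By the Azuma-Hoeffding inequality, $\sum_t\eta_t\le2T/5$ except with probability $e^{-T/800}<\frac18$.

Fix hypotheses for which this holds, and put
$$\Psi_t=\mathbf E\Big(\ln\sum_{i=1}^M(5/4)^{z_t(x_i)}\Big),$$
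where the expectation is over a fresh batch. Then $\Psi_0=\ln M$, and $\ln(1+y)\le y$ gives $\Psi_t-\Psi_{t-1}\le\eta_t/4$. Hence
$$\mathbf E\big(\max_i z_T(x_i)\big)\le\frac{\ln M+T/10}{\ln(5/4)}\le0.46\,T.$$
The majority errs on $x$ only if $z_T(x)\ge T/2$. By Markov's inequality, a batch is free of errors with probability at least $0.08$. So $(1-e^+)^M\ge0.08$, and $e^+<3/M\le\epsilon$. □

## 4 A Characterization of the Tradeoff

### 4.1 A given ratio of negative to positive examples

**Theorem 5** *For every concept class $C$, every $k\ge1600$ and every $\epsilon\le1/1600$,*
$$\frac{\dim_k(C)-1}{64000\,\epsilon}\ \le\ s_k(\epsilon)\ \le\ O\Big(\frac{\dim_k(C)+1}{\epsilon}\log\frac1\epsilon\Big),$$
*where the implied constant is absolute. In particular, $s_k(\epsilon)=\Theta(\dim_k(C)+1)$ for each fixed such $\epsilon$.*

**Proof:** Suppose that a set of $N\ge km$ points has $m$-density at least $2^{-m}$, where $m\ge2$. If $a\le(m-1)/(64000\epsilon)$, then $ka\le N/(64000\epsilon)$. Lemma 2 with $\gamma=\frac12$ shows that $(a,ka)$ does not suffice. This proves the lower bound.

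For the upper bound assume that the dimension is finite. Put $d=\dim_k(C)+1$, $\ell=kd$, $b=2kd$ and $a=20d$. If $\ell\le|U|\le b$, the number of traces of size $d$ on $U$ is less than $2^{-d}\binom{|U|}{d}\le\ell^d/d!$. Lemma 1 therefore gives an algorithm with $\mathbf E(e^+)\le0.05$ and $\mathbf E(e^-)\le0.55$.

We balance the two errors, as in [KLV94], by a biased coin: with probability $\frac13$ the algorithm outputs the empty hypothesis instead. Both expected errors are now at most $\frac{11}{30}<\frac38$. By Lemma 4, the pair $(20dR,2kdR)$ suffices, so $s_k(\epsilon)\le20dR$. □

For balanced samples, the optimal algorithm of [H16], applied to the equal mixture of $D^+$ and $D^-$, needs no factor $\log\frac1\epsilon$. One might therefore expect the lower bound of Theorem 5 always to be the truth. We show that this fails once the ratio is logarithmic.

**Theorem 6** *Let $\epsilon$ be smaller than a suitable absolute constant, and let $d\ge1$ and $k\ge\max(1600,\ln(d/\epsilon))$ be integers. There is a finite class $C$ with $\dim_k(C)=O(d)$ and $s_k(\epsilon)=\Omega(\frac d\epsilon\log\frac1\epsilon)$.*

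**Proof:** The concepts will be the independent sets of a graph on $N=\lceil kd/\epsilon\rceil$ vertices. Put
$$p=\frac1{2d},\qquad u=\lceil128\,d\ln N\rceil,\qquad m=\Big\lfloor\frac d{10}\ln\frac1\epsilon\Big\rfloor,\qquad\gamma=\epsilon^{1/10}.$$
Include each edge independently with probability $p$. Call the graph *even* if every set of $w\ge u$ vertices spans at least $pw^2/8$ edges. By the Chernoff bound, a given set fails with probability at most $e^{-pw^2/32}\le N^{-2w}$. So the graph is even except with probability $2N^{-u}\le2\epsilon^m$.

The expected $m$-density of the whole vertex set is $(1-p)^{\binom m2}\ge e^{-pm^2}\ge\epsilon^{m/20}$. A density is at most $1$, so some even graph has $m$-density at least $\epsilon^{m/20}-2\epsilon^m\ge\gamma^m$. Fix this graph. For small $\epsilon$ we have $m\ge2$, $\epsilon\le\gamma^4/100$ and $N\ge100km/\gamma^4$. Lemma 2 gives $s_k(\epsilon)\ge(m-1)/(160\epsilon)$.

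We bound the dimension by a counting argument in the manner of [KW82]. Since $\ln N\le2k$, we have $u\le257kd$. Let $r\ge4112d$ and $|U|\ge kr$, so that $w=\lceil|U|/16\rceil\ge u$. For $W\subseteq U$, call a vertex of $W$ *light* if it has fewer than $pw/4$ neighbors in $W$. Because the graph is even, there are fewer than $w$ light vertices, and hence at most $|U|/16$.

Build an ordered independent set of size $r$ in $U$ one vertex at a time, with $W$ the set of vertices still available. Choosing a vertex that is not light removes at least $|U|/(128d)$ vertices from $W$, so this happens at most $128d$ times. The number of ordered independent sets is therefore at most $2^r|U|^r16^{128d-r}$. There are at least $(|U|/2)^r$ ordered $r$-subsets of $U$, so the $r$-density is at most $4^{-r}2^{512d}<2^{-r}$. Thus $\dim_k(C)<4112d$. □

### 4.2 Unlimited negative examples

We next find the number of positive examples that no quantity of negative examples can replace. The case of rank $0$ is the classical case of learning from negative examples alone.

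**Theorem 7** *Let $C$ have finite rank $\rho$. There are constants $A,\alpha>0$, depending only on $C$, such that for all $a\ge0$ and $b\ge1$ some algorithm with $a$ positive and $b$ negative examples has*
$$\mathbf E(e^+)\le\frac{\rho}{a+1},\qquad\mathbf E(e^-)\le Ab^{-\alpha}.$$
*Moreover, for $\epsilon\le1/8100$,*
$$\frac{\rho-1}{160\,\epsilon}\le s_\infty(\epsilon)\le\Big\lceil\frac{8\rho}{\epsilon}\Big\rceil.$$
*If the rank is infinite, then no pair suffices for such $\epsilon$.*

**Proof:** Put $d=\rho+1$, and choose $K$ such that $C$ has no $d\times K$ array. We use the following theorem of Erdős [E64], which is trivial for $d=1$. If a $d$-uniform hypergraph on at most $b$ vertices contains no complete $d$-partite subhypergraph with parts of size $K$, then it has at most $A_0b^{d-\beta}$ edges. Here $\beta=K^{-(d-1)}$, and $A_0$ depends only on $d$ and $K$.

The traces of size $d$ on any set form such a hypergraph, since the parts of a complete subhypergraph would be the rows of an array. Let $\ell$ be the least positive integer with $\ell^d/d!>A_0b^{d-\beta}$. Then $\ell=O(b^{1-\beta/d})$, and Lemma 1 gives the first assertion with $\alpha=\beta/d$. Taking $a=\lceil8\rho/\epsilon\rceil$ and $b\ge(8A/\epsilon)^{1/\alpha}$ gives the upper bound on $s_\infty$.

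The lower bounds follow from Corollary 3, since the length of the rows may be chosen after $b$. □

For a fixed class, the number of negative examples used here is polynomial in $1/\epsilon$. The bound $\rho/(a+1)$ has the form of the prediction bound of [HLW94], with the rank in place of the VC dimension.

## 5 Boolean Formulae

### 5.1 The tradeoff for monomials and DNF

Lemma 1 gives an unbalanced form of Occam's razor, whose on-line counterpart is the asymmetric halving strategy of [HLL00]. We show that it is optimal for DNF formulae. The case $q=1$ below is that of monomials, for which [KLV94] treat samples with no positive examples.

**Theorem 8** *For every finite class $C$ and every $k\ge2$,*
$$s_k(\epsilon)=O\Big(\frac1\epsilon\Big(1+\frac{\log|C|}{\log k}\Big)\Big).$$
*Let $n$ be sufficiently large, $q\le2^{n/2}$, $2\le k\le2^{n/10}$ and $\epsilon\le1/8100$. Then for DNF formulae with at most $q$ terms over $n$ variables,*
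$$s_k(\epsilon)=\Theta\Big(\frac{qn}{\epsilon\log k}\Big).$$

**Proof:** Let $d$ be the least positive integer with $k^d\ge|C|$, and let $\ell=2kd$. Then $\ell^d/d!>|C|$, so Lemma 1 applies for every $b$. With $a=\lceil24d/\epsilon\rceil$ and $b=ka$, both expected errors are at most $\epsilon/8$. This proves the first assertion. It also gives the upper bound for DNF, where $|C|\le4^{qn}$.

For the lower bound, let $t=2\lceil\log_2\max(k,8100)\rceil$ and $K=\binom t{t/2}\ge\max(k,8100)$. Reserve $\lceil\log_2q\rceil$ variables to hold an address. From the other variables form as many disjoint blocks of size $t$ as possible. There are $\Omega(n/\log k)$ blocks, and at least two.

We construct an array with one row for each of $q$ addresses $j$ and each block $i$. The row consists of the $K$ vectors that have address $j$, have exactly $t/2$ ones in block $i$, and have ones in all remaining positions. Choose one vector from each row. Let term $j$ require the address $j$ and, for each block $i$, the variables of block $i$ that equal $1$ in the vector chosen from row $(j,i)$. A vector of row $(j,i)$ satisfies the resulting formula exactly when it is the chosen one. Corollary 3 completes the proof. □

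The saving depends on the class. Linear subspaces of $GF(2)^n$ resemble monomials in having VC dimension $\Theta(n)$ and in being learnable from positive examples. Yet they have $s_k(\epsilon)=\Theta(n/\epsilon)$ for all $k\le2^{n/3}$, when $n$ is large and $\epsilon\le1/1600$. The upper bound is Fact LOO applied to the span of the positive examples. For the lower bound take $N=2^{\lceil n/2\rceil-1}$ independent uniform points. The span of any given $\lfloor n/2\rfloor$ of them avoids all the others with probability at least $\frac12$. Some sequence therefore has $\lfloor n/2\rfloor$-density at least $\frac12$, and Lemma 2 applies.

The saving also requires hypotheses outside the class. In particular, it cannot be obtained by reweighting or resampling the examples and then fitting a monomial.

**Theorem 9** *Let $n\ge2$ and $\epsilon\le1/20$. An algorithm that learns monomials with error $\epsilon$ and always outputs a monomial needs more than $\lfloor n/2\rfloor/(1000\epsilon)$ positive examples, whatever the number of negative examples.*

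**Proof:** Form $r=\lfloor n/2\rfloor$ disjoint pairs of variables. The target is the conjunction of one randomly chosen variable from each pair. Let $D^-$ be uniform on the $r$ vectors whose zeros form one pair; it does not depend on the target. Let $D^+$ give weight $16\epsilon/r$ to each vector whose only zero is the unchosen variable of a pair, and the remaining weight to the all-ones vector.

An $\epsilon$-good monomial accepts the all-ones vector, so it is monotone. It must contain a variable from at least $3r/4$ pairs, and must contain fewer than $r/16$ unchosen variables of pairs. With $a\le r/(1000\epsilon)$ positive examples, the choices in at most $r/4$ pairs are revealed, except with probability $0.064$. A good hypothesis must then meet at least $r/2$ unrevealed pairs. In each of these it contains the unchosen variable with probability at least $\frac12$, independently. The probability of success is thus at most $0.064+\frac12<\frac34$. □

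### 5.2 A polynomial-time algorithm for monomials

The algorithm of Lemma 1 need not be efficient. For monomials we can nearly match it by an efficient one. Its main loop adapts the sparsification procedure for CNF formulae of [IPZ01], and its weights follow the container algorithm of [CS24]. We use the positive examples to decide which branch of the procedure to take, and show that few of them affect the result.

**Theorem 10** *For every integer $1\le L\le n$, monomials over $n$ variables are learnable with error $\epsilon$ from $O(n/(L\epsilon))$ positive and $O(n(16L^3)^L/\epsilon)$ negative examples, in time polynomial in the latter quantity. In particular, they are learnable in polynomial time from $O(n\log\log n/(\epsilon\log n))$ positive examples.*

**Proof:** Put $\theta=16L^3$ and $\tau_p=\theta^p/(4L)$. Initially all $2n$ literals are *live*. Let $Z(x)$ denote the set of live literals falsified by $x$.

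The algorithm maintains a family $G$ of sets of at most $L$ literals, initially empty. Its hypothesis accepts $x$ if $|Z(x)|\le L$ and $Z(x)$ includes no member of $G$. To *add* a set is to insert it into $G$ and delete its proper supersets. For a set $R$ with $0<|R|<j\le L$, let $\deg_j(R)$ count the members of $G$ of size $j$ that include $R$. The pair $(j,R)$ is *crowded* if $\deg_j(R)\ge\tau_{j-|R|}$. All choices below are resolved by a fixed order on points and sets.

**Algorithm:**

**Step 1.** While some positive example falsifies more than $L$ live literals, select the first such example and kill the literals it falsifies. Afterwards let $I$ be the union of the sets $Z(x)$ over all positive examples $x$.

**Step 2.** Repeatedly perform the first applicable substep.

- **Substep 2.1.** If there is a crowded pair, take one with $j$ least and, subject to this, with $|R|$ greatest. If $R\not\subseteq I$, add $R$. If $R\subseteq I$, perform a *split*: select for each literal of $R$ the first positive example that falsifies it, and add $B-R$ for every member $B\supseteq R$ of size $j$.
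- **Substep 2.2.** If the hypothesis accepts some negative example, select the first such example $y$ and add $Z(y)$.
- **Substep 2.3.** Output the hypothesis and halt.

**Analysis of consistency.** The family $G$ is always an antichain, and every added set is new. Indeed, an added set is either a proper subset of a member or, in Substep 2.2, includes no member. The sets added in one split are distinct and of equal size.

Furthermore, no member of $G$ is a subset of $I$. The set $Z(y)$ contains a literal of the target, which is live and is not in $I$. A set $R$ is added only if $R\not\subseteq I$, and a split removes only literals of $I$. It follows that the members of $G$ are nonempty and that every positive example is accepted. At termination every negative example is rejected.

**Analysis of the degrees.** We claim that $\deg_p(R')\le2\tau_{p-|R'|}$ at all times, for all $0<|R'|<p\le L$. Just before sets of size $p$ are added, no pair $(p,R')$ is crowded. In Substep 2.1 this holds because $p<j$ and $j$ was least.

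Adding a single set raises the degree by at most $1\le\tau_1$. In a split, $p=j-|R|$, and the degree of $R'$ rises only if $R'$ is disjoint from $R$. It then rises by $\deg_j(R\cup R')$, which is less than $\tau_{p-|R'|}$ because $|R|$ was greatest. This proves the claim.

**Analysis of the number of steps.** Let $\Phi=\sum_{B\in G}\theta^{-|B|}$. There are at most $2n$ singletons in $G$. By the claim, there are at most $4n\tau_{j-1}$ members of each size $j\ge2$. Hence $\Phi\le3n/\theta$.

When a set $B$ is added, the supersets deleted have total weight at most
$$\sum_{j=|B|+1}^{L}2\tau_{j-|B|}\,\theta^{-j}\le\tfrac12\theta^{-|B|}.$$
So each addition raises $\Phi$ by at least $\frac12\theta^{-|B|}$, and there are at most $6n\theta^{L-1}$ additions. This also bounds the number of selected negative examples.

A split adds at least $\tau_p$ sets of some size $p$, and so raises $\Phi$ by at least $1/(8L)$. There are therefore at most $24Ln/\theta$ splits, each selecting at most $L$ positive examples. Step 1 selects at most $2n/L$ more. In all, at most $4n/L$ positive examples are selected.

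**Analysis of the error.** Deleting an unselected example does not change the run. The only point to check is the test $R\subseteq I$. A negative answer persists when $I$ shrinks, and an affirmative answer is witnessed by selected examples. Fact LOO now gives
$$\mathbf E(e^+)\le\frac{4n}{L(a+1)},\qquad\mathbf E(e^-)\le\frac{6n\theta^{L-1}}{b+1},$$
and the sample bounds follow. Crowded pairs are found by examining the at most $2^L$ subsets of each member of $G$, so the running time is as stated. For the last assertion take $L=\lceil\log n/\log\log n\rceil$ for large $n$, so that $\theta^L=n^{O(1)}$. □

For fixed small $\epsilon$, Theorem 8 shows that every polynomial-time algorithm for monomials needs $\Omega(n/\log n)$ positive examples.

## 6 Equivalence with Group Learning from Negative Examples

In the group learning model of [KLV94], the hypothesis receives several examples that are all positive or all negative, and must say which. That paper proves group learning equivalent to weak learning. We show that when the training examples are all negative, the group size measures the number of positive examples needed for ordinary learning.

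We say that $C$ is *polynomially group learnable from negative examples with group size $g$* if some polynomial-time algorithm that calls only NEG outputs a hypothesis on $g$-tuples with the following property. For every target and all target distributions, it rejects $g$ independent draws from $D^+$ with probability at most $\frac18$, and accepts $g$ independent draws from $D^-$ with probability at most $\frac18$. These probabilities include the training of the hypothesis.

**Theorem 11** *Let $C$ be a parameterized class over $\{0,1\}^n$.*

*(a) Suppose that a polynomial-time algorithm uses $a$ positive examples and outputs a $\frac1{40}$-good hypothesis with probability at least $\frac{39}{40}$. Then $C$ is polynomially group learnable from negative examples with group size $a+2$.*

*(b) Suppose that $C$ is polynomially group learnable from negative examples with group size $g$. Then $C$ is learnable in polynomial time with error $\epsilon$ from $O(\frac{g^3}\epsilon\log\frac1\epsilon)$ positive examples.*

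The bound in (b) has no further dependence on $n$ or on the number of negative examples. To prove it we introduce an intermediate notion. An *$(M,\lambda)$-test* is a randomized polynomial-time algorithm that takes a tuple $x\in X^M$ and has an oracle for a distribution $\nu$. Its acceptance probability $t_\nu(x)$ must satisfy the following for every $c\in C$ and every $\nu$ on $X-c$.

1. If all entries of $x$ lie in $c$, then $t_\nu(x)\ge\frac34$.
2. If the entries of $x$ are drawn independently from $\nu$, then $\mathbf E(t_\nu(x))\le\frac14$.
3. Changing one entry of $x$ changes $t_\nu(x)$ by at most $\lambda$.

The next proof modifies the hybrid argument of [KLV94]. We fill the positions of the tuple with the *least* helpful positive examples, much as fingerprints are chosen in the container method [KW82, CS24]. The resulting weak hypothesis accepts every positive example in the sample.

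**Lemma 12** *If $C$ has an $(M,\lambda)$-test, then it is learnable in polynomial time with error $\epsilon$ from $O\big(\frac{M(1+M\lambda)}\epsilon\log\frac1\epsilon\big)$ positive examples.*

**Proof:** Let $J=\lceil(1+8M\lambda)\ln(2/\epsilon)\rceil$, and draw $a=\lceil8MJ/\epsilon\rceil$ positive examples. We start with $H=X$ and perform at most $J$ rounds, each using fresh negative examples and coins. The output is the final $H$.

A round begins by estimating $D^-(H)$ to within $\epsilon/4$. If the estimate is below $3\epsilon/4$, we halt. Otherwise let $\nu$ be $D^-$ conditioned on $H$. Since $D^-(H)\ge\epsilon/2$, we can sample $\nu$ by rejection.

For a tuple $s$ of length at most $M$, let $F(s)$ be the probability that the test accepts $s$ completed by independent draws from $\nu$. Store the coins, the oracle answers and the completing draws for $Q$ independent runs of the test. Let $\hat F(s)$ be the fraction of these runs that accept with prefix $s$. There are at most $2^{nM+1}$ tuples $s$. By the Chernoff bound, a polynomial $Q$ makes $|\hat F(s)-F(s)|\le1/(16M)$ for all of them with high probability.

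Begin with $s$ empty. As long as $|s|<M$ and some positive example $x$ satisfies
$$\hat F(sx)<\hat F(s)+\frac1{4M},$$
select the first such $x$ in the order of $X$ and append it to $s$. If there is no such example, remove from $H$ all points $x$ that satisfy this inequality, and end the round. If $|s|$ reaches $M$, or if rejection sampling exceeds a polynomial number of trials, halt with the current $H$.

The polynomials can be chosen so that, with probability at least $\frac78$, all estimates are accurate and no sampling is cut off. The set $H$ is an intersection of at most $J$ polynomially evaluatable sets, so the algorithm runs in polynomial time.

We bound $e^-$ on this event. The length of $s$ cannot reach $M$. If it did, property 2 would give $F(s)<\frac14+\frac14+\frac1{8M}<\frac34$, contrary to property 1.

At the end of a round put $\Delta(x)=F(sx)-F(s)$. This function has mean zero under $\nu$, and $\Delta\ge-\lambda$ by property 3. Every retained point has $\Delta(x)\ge1/(8M)$. If the removed points have $\nu$-measure $\pi$, then
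$$0\ge\frac{1-\pi}{8M}-\pi\lambda,\qquad\text{so}\qquad\pi\ge\frac1{1+8M\lambda}.$$
Thus $D^-(H)<\epsilon$, whether we halt on a small estimate or complete all $J$ rounds.

To bound $e^+$, fix the coins and the entire stream of negative examples. The set $H$ always contains every positive example, and at most $MJ$ of these are selected. Deleting any other one does not change the run. Fact LOO gives $\mathbf E(e^+)\le MJ/(a+1)\le\epsilon/8$, so $e^+<\epsilon$ with probability at least $\frac78$. □

**Proof of Theorem 11:** (a) The group hypothesis stores coins and negative examples for one run of the given algorithm, together with two further negative examples $y_1,y_2$. Given a group, it runs the algorithm with the first $a$ members treated as positive examples, and obtains a hypothesis $h$. It accepts if $h$ contains the last two members and contains neither $y_1$ nor $y_2$.

A positive group is rejected with probability at most $\frac1{40}+\frac4{40}=\frac18$. For a negative group, the four points tested are independent draws from $D^-$. Given $h$, the group is accepted with probability $p^2(1-p)^2\le\frac1{16}$, where $p=D^-(h)$.

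(b) Let $M=4g^2$. Given $x\in X^M$, the test trains the group learner on $\nu$, draws $g$ positions of $x$ uniformly with replacement, and applies the group hypothesis to those entries.

If all entries of $x$ are positive, a random entry is a legitimate choice of $D^+$, so property 1 holds. If the entries are drawn from $\nu$ and the chosen positions are distinct, the group consists of independent draws from $\nu$. The test then accepts with overall probability at most $\frac18+g^2/(2M)=\frac14$, which is property 2. A given position is used with probability at most $g/M$, so property 3 holds with $\lambda=g/M$. Apply Lemma 12. □

The exponent $3$ cannot be replaced by a number less than $2$. Consider the subsets of $\{0,1\}^n$ with at most $n$ elements. By Lemma 2, a small constant error requires $\Omega(n)$ positive examples unless there are exponentially many negative ones. On the other hand, let a group hypothesis accept when the group contains a repeated point that is absent from $b$ stored negative examples. By the birthday bound it accepts a positive group of suitable size $g=O(\sqrt n)$ with probability at least $\frac78$. It accepts a negative group with probability at most
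$$g^2\sum_xD^-(x)^2\big(1-D^-(x)\big)^b\le\frac{g^2}{b+1}.$$

We conclude by combining Lemmas 2 and 12 to pass from arbitrary learning algorithms to efficient ones.

**Theorem 13** *Let $C$ be a parameterized class over $\{0,1\}^n$ for which it is decidable in polynomial time whether a labeled sample is consistent with some concept. Suppose that a polynomially bounded, efficiently computable pair $(a,b)$ suffices for error $1/1600$, with no restriction on running time. Then $C$ is learnable in polynomial time with error $\epsilon$ from $O\big(\frac{(a+1)^2}\epsilon\log\frac1\epsilon\big)$ positive examples.*

**Proof:** Put $M=a+2$ and $N=\max(1600M,40b)$. By Lemma 2 with $\gamma=\frac12$, every sequence of $N$ points has $M$-density less than $2^{-M}\le\frac14$.

Given $x\in X^M$, draw $N-M$ points from $\nu$. Accept if some concept contains all entries of $x$ and none of the drawn points. A positive tuple is always accepted. If $x$ is also drawn from $\nu$, the $N$ points are exchangeable, and the probability of acceptance equals their expected $M$-density. This is therefore an $(M,1)$-test, and Lemma 12 applies. □

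## 7 Concluding Remarks

The density of small traces determines, up to constant factors at a fixed small error, how positive and negative examples can be traded for any class. The main questions left open concern efficiency. We do not know whether the factor $\log\log n$ in Theorem 10 is necessary, or whether the exponent in Theorem 11 can be lowered to $2$.

The most interesting of them may be whether the square in Theorem 13 can be removed. If it can, then an efficient consistency test is all that is needed to make optimal use of rare examples at constant error.
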